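# A Simple Algorithm for Connectivity in the $k$-Machine Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-machine model of large-scale graph processing, the $n$ vertices of a graph are placed at random, together with their incident edges, on $k$ machines ($2\le k\le n$) that communicate over point-to-point links. Pandurangan, Robinson, and Scquizzato proved that the connected components can be found in $\tilde O(n/k^2)$ rounds with high probability, which is optimal up to polylogarithmic factors.

We give a short, self-contained proof of their theorem. Our algorithm repeats one rule: the vertices that share a label compute the XOR of their sampled incident arcs, and if the result is a sampled outgoing arc, they copy the label at its other end. It needs no merging trees, symmetry-breaking coins, or intermediate routing, and its analysis rests on union bounds. With links of $O(\log n)$ bits it takes $O((n/k^2)\log^2 n+\log^3 n)$ rounds and is correct with probability at least $1-1/n$. Adding one relay hop extends the $\tilde O(n/k^2)$ bound to every fixed partition with $\tilde O(n/k)$ vertices per machine.

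## 1 Introduction

Graphs that are too large for one computer are processed by systems such as Pregel [7], which spread the vertices over many machines and compute by passing messages. Communication is the main expense in these systems. The $k$-machine model of Klauck et al. [6] isolates this expense and asks how quickly the number of communication rounds falls as the number $k$ of machines grows.

For connectivity, Klauck et al. proved an upper bound of $\tilde O(n/k)$ rounds and a lower bound of $\tilde\Omega(n/k^2)$ rounds. (A tilde hides $\operatorname{polylog} n$ factors, and $\tilde O$ also hides an additive $\operatorname{polylog} n$ term.) Pandurangan, Robinson, and Scquizzato [10, Theorem 1] closed the gap with a Monte Carlo algorithm that finds the connected components in $\tilde O(n/k^2)$ rounds. This paper gives a simpler proof of that theorem, in the same model.

The earlier proofs follow Borůvka's strategy and have three tasks. Each group of vertices must find an outgoing edge. The groups must then merge, although the chosen edges may form long chains. Finally, the messages must be routed so that no link is congested. We show that a small change in the solution of the first task disposes of the second, and that the random placement of the input disposes of the third.

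### 1.1 The Model

There are machines $M_1,\dots,M_k$, every two of which are joined by a link. In each synchronous round a link carries $O(\log n)$ bits in each direction; [10] allows $\operatorname{polylog} n$ bits. Local computation is free, and the machines have private random bits only.

The input is a simple undirected graph $G$ on $V=[n]$, where $n$ and $k$ are known and $2\le k\le n$. Under the *random vertex partition*, every vertex is assigned to a uniformly random machine, its *home*, independently of the other vertices. We write $V_i$ for the set of vertices with home $M_i$. The home of a vertex knows the neighbors of that vertex and their homes.

An algorithm *determines the connected components* if the home of each vertex $v$ outputs a label for $v$, and two labels agree exactly when the two vertices are connected in $G$. As in [10], "with high probability" means with probability at least $1-1/n$ over the partition and the random bits.

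### 1.2 Our Contributions and Techniques

In Section 2 we determine the connected components under the random vertex partition in $O((n/k^2)\log^2 n+\log^3 n)$ rounds, with high probability. This is within the $O(\log^3 n)$ overhead reported in [10]. The proof invokes no result from the literature. It rests on two observations.

*1. Sampling arcs makes a merging procedure unnecessary.* We replace each edge by two opposite arcs and take one sample of the arcs, common to all groups. Suppose that exactly one sampled arc leaves a group and none enters it. The group finds this arc with one XOR and copies the label at its head. No other group can copy the old label, because no sampled arc points to it. The old label therefore disappears, whatever the other groups do. We can thus analyze one label at a time, and chains play no role.

*2. The input partition makes routing unnecessary.* A label is a vertex, so a group can meet at the home of its label. The labels evolve independently of the partition, so these meeting places are already random. If each machine combines its messages to a common vertex, the traffic on a link corresponds to disjoint pairs of vertices, and a given pair lands on a given link with probability $1/k^2$. A union bound then controls the congestion of direct delivery.

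It is remarked in [10] that the upper bound also holds for balanced partitions that are not random. We prove this in Section 3. The other results of [10], such as those on minimum spanning trees (MST), are not treated here.

### 1.3 Related Work

The proof in [10] finds outgoing edges with linear sketches built on $\ell_0$-samplers. It merges groups level by level along trees obtained by distributed random ranking, whose depth needs a separate analysis. Its messages go to proxy machines chosen by $\tilde\Theta(n/k)$-wise independent hash functions, whose seeds are spread by a further protocol. A footnote there suggests coin flips as a simpler substitute for the ranking trees.

Augustine et al. [2] obtain another proof by converting their MST algorithm for the node-capacitated clique to the $k$-machine model. They merge with heads/tails coins. Their communication uses aggregation and multicast trees in an emulated butterfly network, followed by the Conversion Theorem of [6]. Nowicki [9] gives faster algorithms for the node-capacitated clique using sorting, sketches, and the simulation of a PRAM connectivity algorithm. Each of these proofs has both a mechanism for resolving chains and a routing layer. The proof in Section 2 has neither.

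Technically, the closest work is the procedure FindAny of King, Kutten, and Thorup [5]. It isolates an outgoing edge by pairwise independent hashing, recovers it by XOR, and has its endpoint confirm it. We use the same method, and Lemma 2 below is the calculation of their Lemma 4 applied to arcs. Isolation by pairwise independence goes back to Valiant and Vazirani [12]. The cancellation of internal edges is due to Ahn, Guha, and McGregor [1] and to Kapron, King, and Mountjoy [4]. Opposite arcs also appear in [2], where they serve to test whether a cut is empty.

Combining messages to a common vertex is standard in Pregel [7] and in the request–respond technique of Yan et al. [13]. Link loads under a random partition were bounded in [6], with a term that depends on the maximum degree; combining removes that term in our setting. Copying a neighbor's label is the rule of the voter model [3], and our progress step resembles the raking of leaves by Miller and Reif [8]. What we believe to be new is the use of these ingredients in the two observations of Section 1.2.

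## 2 The Connectivity Algorithm

We first describe the algorithm as a random process on $G$, without reference to machines. We then prove three lemmas and use them to run the process in the $k$-machine model.

### 2.1 Overview of the Algorithm

Let $L$ be the least power of two with $2^L\ge 4n^2$, so that $L\ge4$ and $L=O(\log n)$. Identify the $L$-bit strings with the field $\mathbb F$ of order $2^L$, in which addition is XOR. Every edge $\{u,v\}$ gives two *arcs*, $(u,v)$ and $(v,u)$. We identify the arc $(u,v)$ with the $L$-bit expansion of $(u-1)n+v$, so that the arcs are distinct nonzero elements of $\mathbb F$.

Every vertex $v$ has a label $\ell(v)\in V$, initially $\ell(v)=v$. A *class* is the set of all vertices that carry a given label in use. The algorithm performs $T=16L^2$ *phases* and then outputs the labels. A phase consists of three steps.

> 1. **Sample.** Draw a fresh uniformly random *seed* $(a,b,r)\in\mathbb F\times\mathbb F\times[L]$. Let $H$ be the set of arcs $\alpha$ such that the first $r$ bits of $a\alpha+b$ are zero.
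> 2. **Add.** For each vertex $v$, let $x_v$ be the XOR of the arcs of $H$ that enter or leave $v$. For each class $C$, let $x_C=\bigoplus_{v\in C}x_v$.
> 3. **Copy.** Simultaneously for all classes $C$: if $x_C$ is an arc $(u,v)\in H$ with $u\in C$, then all vertices of $C$ take the label that $v$ had at the start of the phase. Otherwise they keep their label.

A class need not induce a connected subgraph, and it need not contain the vertex that serves as its label. Also, the XOR of several arcs may pass the test in Step 3 by accident. The analysis allows all of this.

### 2.2 Communication via Home Machines

We use a single communication primitive. A *word* is a string of $O(\log n)$ bits. Let $f:V\to V$ be a map such that the home of each $v$ knows $f(v)$ and the home of $f(v)$. In an *exchange along $f$*, every vertex submits a word. Every vertex $w\in f(V)$ receives the XOR of the words submitted by $f^{-1}(w)$ and returns one reply word to all of $f^{-1}(w)$.

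The implementation is direct. For each $w\in f(V_i)$, machine $M_i$ computes the XOR of the words of $V_i\cap f^{-1}(w)$ and sends it, tagged with $w$, to the home of $w$. It gets one tagged reply back. Thus $M_i$ sends $|f(V_i)\cap V_j|$ requests to $M_j$. Define the *load* of $f$ as
$$\max_{i\ne j}|f(V_i)\cap V_j|.$$
An exchange of load at most $t$ fits in $t$ rounds of requests followed by $t$ rounds of replies.

**Lemma 1.** *Fix a map $f:V\to V$ and an integer $t\ge 6n/k^2$. Under the random vertex partition, the load of $f$ is at least $t$ with probability at most $k^22^{-t}$.*

*Proof.* Fix $i\ne j$. If $|f(V_i)\cap V_j|\ge t$, choose $t$ vertices of this set and one preimage in $V_i$ for each. The preimages form a set $S$ with $|S|=|f(S)|=t$, $S\subseteq V_i$, and $f(S)\subseteq V_j$.

For a fixed $S$ with $|S|=|f(S)|=t$, the two inclusions hold with probability $0$ if $S$ meets $f(S)$, and with probability $k^{-2t}$ otherwise. Hence
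$$\Pr\big(|f(V_i)\cap V_j|\ge t\big)\le\binom nt k^{-2t}\le\Big(\frac{en}{tk^2}\Big)^t\le 2^{-t}.$$
Summing over the pairs $(i,j)$ proves the lemma. ∎

### 2.3 Outgoing Arc Selection

Say that $H$ *isolates* a set $C\subseteq V$ if exactly one arc of $H$ goes from $C$ to $V\setminus C$ and no arc of $H$ goes from $V\setminus C$ to $C$.

**Lemma 2.** *Fix a set $C\subseteq V$ that is joined to $V\setminus C$ by at least one edge. Then $H$ isolates $C$ with probability at least $1/(16L)$.*

*Proof.* Let $d$ be the number of edges between $C$ and $V\setminus C$. Since $4\le 4d\le 2^L$, we have $r=\lceil\log_2(4d)\rceil$ with probability $1/L$. Condition on this event and put $q=2^{-r}$, so that $1/8<dq\le1/4$.

For distinct arcs $\alpha,\beta$, the map $(a,b)\mapsto(a\alpha+b,\,a\beta+b)$ is a bijection of $\mathbb F^2$. Thus one given arc lies in $H$ with probability $q$, and two given arcs both do with probability $q^2$. There are $2d$ arcs crossing the cut, so a given arc leaving $C$ is the only crossing arc in $H$ with probability at least $q-2dq^2\ge q/2$. These $d$ events are disjoint, and so one of them occurs with probability at least $dq/2>1/16$. ∎

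### 2.4 Elimination of Labels

**Lemma 3.** *With probability at least $1-1/(4n)$, the classes after $T$ phases are the connected components of $G$.*

*Proof.* Every vertex is always connected in $G$ to its label. This holds initially, and it is preserved when $w\in C$ copies $\ell(v)$ along $(u,v)$, because consecutive vertices in the list
$$w,\quad \ell(w)=\ell(u),\quad u,\quad v,\quad \ell(v)$$
are connected. So each class lies within one connected component, and a class with no outgoing edge is an entire component.

Call a label *active* if it is in use and its class has an outgoing edge. It suffices to show that no label is active at the end. An inactive label stays inactive: an unused label cannot be copied, and a class with no outgoing edge can neither take a label from another class nor give its label to one.

Now let $C$ be the class of an active label at the start of a phase, and suppose that $H$ isolates $C$. An arc of $H$ with both ends in $C$ occurs twice in $x_C$ and cancels. Hence $x_C$ is the unique arc of $H$ leaving $C$, and all of $C$ takes a different label. Another class could take the label of $C$ only along an arc of $H$ entering $C$, and there is no such arc. So the label goes out of use.

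Each seed is independent of the earlier phases. By Lemma 2, whatever the history, an active label therefore becomes inactive in the next phase with probability at least $1/(16L)$. The probability that any of the $n$ labels is active at the end is at most
$$n\Big(1-\frac1{16L}\Big)^{16L^2}\le ne^{-L}\le\frac1{4n}.\qquad ∎$$

### 2.5 Analysis of the Time Complexity

**Theorem 1.** *In the $k$-machine model with the random vertex partition and links of $O(\log n)$ bits, the connected components of any $n$-vertex graph can be determined, with probability at least $1-1/n$, in*
$$O\Big(\frac n{k^2}\log^2n+\log^3n\Big)=\tilde O(n/k^2)$$
*rounds.*

*Proof.* A label is always stored and sent together with the index of its home, as one nonzero word. To begin a phase, $M_1$ draws the seed and sends it to all machines in one round. The home of each vertex $v$ can then compute the arcs of $H$ at $v$, and hence $x_v$. Three exchanges complete the phase.

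1. *Along $\ell$.* Each $v$ submits $x_v$, and the reply is the XOR received. Every vertex of a class $C$ now knows $x_C$.
2. *Along $g$,* where $g(u)=v$ if the word that $u$ just learned is an arc $(u,v)\in H$, and $g(u)=u$ otherwise. The home of $u$ can compute $g(u)$, and it knows the home of $g(u)$ because $g(u)$ is $u$ or a neighbor of $u$. All vertices submit $0$, and the reply of a vertex is its label.
3. *Along $\ell$.* Each $u$ with $g(u)\ne u$ submits the label it just obtained, and all other vertices submit $0$. The reply is the XOR received. A class $C$ contains at most one such $u$, namely the tail of $x_C$. So the reply is the label prescribed by the Copy step, or $0$ if the test in that step fails. The vertices then update their labels.

Put $t=\lceil6n/k^2\rceil+4L$ and allot $2t$ rounds to each exchange. Requests that do not fit are dropped, and a missing reply is read as $0$. The algorithm always stops after $T(6t+1)$ rounds, which is the stated bound.

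It remains to bound the probability that a request is dropped. Fix all $T$ seeds. The process of Section 2.1 does not refer to the partition, so the $3T$ maps that it prescribes for the exchanges are now fixed, while the partition is still uniformly random. By Lemma 1, and since $L^2\le2^L$, the probability that one of these maps has load at least $t$ is at most
$$3Tk^22^{-t}\le48L^2n^22^{-4L}\le48n^22^{-3L}\le n^{-4}.$$
If none does, then by induction on the exchanges nothing is dropped and the machines reproduce the process exactly. Together with Lemma 3, this bounds the error probability by $1/(4n)+n^{-4}\le1/n$. ∎

All local computation is polynomial in $n$. In a successful run, the label of each component is one of its own vertices, so the number of components equals the number of vertices with $\ell(v)=v$. The machines can add up their counts in one more round, and in particular decide whether $G$ is connected.

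## 3 Extension to Balanced Partitions

The randomness of the partition was used only through Lemma 1. For a fixed partition we restore it with one random relay hop, as in Valiant's routing [11] and the proxies of [10].

**Theorem 2.** *Fix any vertex partition with at most $s$ vertices per machine, chosen independently of the algorithm's random bits, with the rest of the model as in Section 1.1. Then the connected components can be determined, with probability at least $1-1/n$, in $O((s/k)\log^2n+\log^3n)$ rounds. For $s=\tilde O(n/k)$ this is $\tilde O(n/k^2)$.*

*Proof.* We may take $s=\max_i|V_i|$, which the machines learn in one round. Put $t=\lceil12s/k\rceil+4L$. Machine $M_1$ draws a uniformly random polynomial $P$ over $\mathbb F$ of degree less than $t$ and sends its coefficients to all machines in $t$ rounds. Identifying integers with their $L$-bit expansions, let the *relay* of a vertex $w$ be the machine with index $1+(P(w)\bmod k)$.

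By interpolation, the values of $P$ at any $t$ distinct vertices are independent and uniform. A given vertex has a given relay with probability at most $1/k+2^{-L}\le2/k$. So for a fixed set $W$ of at most $s$ vertices and a fixed $j$, the probability that at least $t$ vertices of $W$ have relay $M_j$ is at most
$$\binom st\Big(\frac2k\Big)^t\le\Big(\frac{2es}{tk}\Big)^t\le2^{-t}.\tag{1}$$

We change only the implementation of an exchange along $f$. Machine $M_i$ sends its combined word for $w\in f(V_i)$, tagged with $w$ and the home of $w$, to the relay of $w$. The relay forwards the XOR of all words for $w$ to that home. Replies retrace both hops.

In the first hop, the link from $M_i$ to $M_j$ carries one message for each vertex of $f(V_i)$ with relay $M_j$. In the second hop, the link from $M_j$ to $M_i$ carries at most one message for each vertex of $V_i$ with relay $M_j$. Once the seeds are fixed, the sets $f(V_i)$ and $V_i$ are fixed, independently of $P$, and have size at most $s$. By (1), the exchange fits in $4t$ rounds except with probability $2k^22^{-t}$.

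The rest of the proof of Theorem 1 applies unchanged. It gives $O(Tt)$ rounds and error probability at most $1/(4n)+2n^{-4}\le1/n$. ∎

## 4 Conclusions

Under the random vertex partition, the $\tilde O(n/k^2)$ bound for connected components follows from one label-copying rule and direct communication between home machines. The simplification comes from asking only that labels disappear, without requiring the classes to be connected along the way. For the same reason, the arcs along which labels are copied need not form a forest. It would be interesting to know whether an equally short rule, with no separate symmetry breaking, computes a minimum spanning tree.
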